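\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\cfunc{{\mathfrak C}}
\newcommand\hfunc{{\mathfrak H}}
\newcommand\rfunc{{\mathfrak R}}
\newcommand\minj{\underline{\mathcal M}^{inj}}
\newcommand\mgen{\underline{\mathcal M}^{gen}}
\newcommand\many{\underline{\mathcal M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Classifying clustering schemes by minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A clustering scheme is excisive if it does not split its own clusters when
it is run on them again. It is representable if its clusters are assembled
from overlapping images of prescribed test spaces. Carlsson and M\'emoli
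proved that these properties are equivalent for functorial schemes on finite
metric spaces.

We prove their theorem in two short paragraphs. Both implications come from
one fact: a representable scheme returns the finest partition which cuts no
image of a test space. The same fact gives a common proof of their uniqueness
theorems for standard and hierarchical single linkage.
\end{abstract}

\maketitle

\section{Introduction}

A clustering method can be described by the procedure it follows or by the
properties its output has. Practitioners need the first description to run
the method and the second to know what to expect of it, so it is useful to be
able to pass from one to the other.

Kleinberg \cite{kleinberg} showed that a short list of reasonable properties
may be met by no procedure at all. Carlsson and M\'emoli \cite{CM} proposed
asking instead for \emph{functoriality}, meaning that suitable maps between
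data sets should carry clusters into clusters. Their main result identifies a
property of such schemes with a procedure for constructing them.

\begin{theorem}[{\cite[Theorem 6.2]{CM}}]\label{theo:main}
Consider finite metric spaces, with morphisms either all distance
non-increasing maps or the injective ones. In both cases, the excisive
clustering functors are exactly the representable ones.
\end{theorem}

The purpose of this paper is to simplify the proof. No earlier result is
assumed.

\subsection{Overview of our methods and results}
The functor represented by a collection $\Omega$ of test spaces is defined by
chains of overlapping images of members of $\Omega$. The proof in \cite{CM}
works with these chains in both implications, keeping track of points, test
spaces, marked pairs and morphisms. It also appeals to the functoriality of
the represented scheme, and to a separate remark on how that scheme clusters
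its own test spaces. Agdur \cite[Theorem 4.1]{agdur} proves the analogue for
graphs by introducing an auxiliary graph, showing that it is functorial and
commutes with restriction to a cluster, and comparing its edges with the
given clustering. Related results for directed graphs and networks appear in
\cite{MP,CMS}.

We use only that the represented partition is the \textbf{finest one which
cuts no test image}. Clustering each block again still cuts no test image, so
it cannot produce anything finer, and this is excisiveness. Conversely, a
partition which cuts no test image and consists of test images must be the
finest such partition, and this gives representability. The proof transports
no chains, constructs no auxiliary graph, and does not use the functoriality
of the represented scheme.

The ingredients have precedents. The choice of $\Omega$ in the converse is
that of \cite{CM}. The observation that a test map may be viewed as a map
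into a single cluster is used in both \cite{CM} and \cite{agdur}. Deducing
idempotence from an extremal property is a standard device for closure
operators. Axiomatic connectivity and its relation to partitions and block
splitting have been studied by B\"orger \cite{borger}, Serra \cite{serra} and
Ronse \cite{ronse1,ronse2}, and Shiebler \cite{shiebler} constructs extremal
clustering functors as Kan extensions. Our contribution is to show that
minimality replaces the remaining steps in the proof of Theorem
\ref{theo:main}.

We also treat the other principal results of \cite{CM}, its two uniqueness
theorems for single linkage. They have separate proofs there, and here they
follow from one further use of minimality.

\subsection{Organization of the paper}
Sections \ref{sec:prelim} and \ref{sec:functors} fix the terminology. Section
\ref{sec:standard} contains the proof of Theorem \ref{theo:main} and the
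uniqueness theorem for standard clustering. Section \ref{sec:hier} deduces
the hierarchical one, and Section \ref{sec:discussion} comments on the scope
of the argument.

\section{Preliminaries}\label{sec:prelim}

Metric spaces are finite and non-empty, and their subsets carry the
restricted metric. We write $\Delta_m(t)$ for a space of $m$ points at mutual
distance $t>0$.

A partition \emph{keeps} a set $S$ if $S$ lies in one of its blocks, and
\emph{cuts} $S$ otherwise. Thus $P$ \emph{refines} $Q$ when $Q$ keeps every
block of $P$. The \emph{finest} partition with a given property is one which
has the property and refines all others that have it. There is at most one,
since refinement is a partial order.

\section{Functors and functoriality}\label{sec:functors}

The category $\mgen$ has the finite metric spaces as objects and the distance
non-increasing maps as morphisms. Its subcategory $\minj$ retains only the
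injective morphisms. We let $\many$ denote either one. For a subspace
$B\subseteq X$, it is immediate that
\begin{equation}\label{eq:sub}
\text{a map into $B$ is a morphism if and only if it is a morphism into $X$.}
\end{equation}
In particular, the inclusion of $B$ in $X$ is a morphism.

\begin{definition}
A \textbf{clustering functor} $\cfunc$ on $\many$ assigns to each space $X$ a
partition $\cfunc(X)$ of $X$, so that $\cfunc(Y)$ keeps $f(B)$ for every
morphism $f:X\to Y$ and every block $B$ of $\cfunc(X)$.\footnote{Equivalently,
$X\mapsto(X,\cfunc(X))$, $f\mapsto f$ is a functor into the category of
partitioned sets. This is the sense in which the term is used in
\cite[\S6]{CM}.} It is \textbf{excisive} if $\cfunc(B)=\{B\}$ for every $X$
and every block $B$ of $\cfunc(X)$.
\end{definition}

\section{Standard Clustering}\label{sec:standard}

\subsection{Representable clustering functors}
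Let $\Omega$ be any collection of finite metric spaces, possibly infinite. An
\emph{$\Omega$-image} in $X$ is the image of a morphism $\omega\to X$ with
$\omega\in\Omega$. A partition of $X$ is \emph{admissible} (for $\Omega$) if
it keeps every $\Omega$-image in $X$.

\begin{definition}[{\cite[\S6.2]{CM}}]
The partition $\cfunc^\Omega(X)$ puts $x$ and $x'$ in the same block when
there is a chain $x=z_0,\dots,z_k=x'$, $k\geq0$, in which each pair
$\{z_{i-1},z_i\}$ lies in some $\Omega$-image. A clustering functor is
\textbf{representable} if it equals $\cfunc^\Omega$ for some $\Omega$.
\end{definition}

Chains with $k=1$ show that $\cfunc^\Omega(X)$ is admissible, and no step of
a chain can leave a block of an admissible partition. The definition
therefore says that
\begin{equation}\label{eq:min}
\cfunc^\Omega(X)\ \text{is the finest admissible partition of $X$.}
\end{equation}

\begin{example}
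On $\minj$, the $\{\Delta_m(\delta)\}$-images are the $m$-point subsets of
diameter at most $\delta$. For $m=2$ the represented scheme is single
linkage, and larger values of $m$ give schemes which are sensitive to
density.
\end{example}

\subsection{Representability and excisiveness}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Suppose that $\cfunc=\cfunc^\Omega$. Refine $\cfunc(X)$ by replacing each
block $B$ with the blocks of $\cfunc(B)$. An $\Omega$-image in $X$ lies in
some $B$, is an $\Omega$-image in $B$ by \eqref{eq:sub}, and so lies in a
block of $\cfunc(B)$. The refinement is thus admissible, and by
\eqref{eq:min} it equals $\cfunc(X)$. Hence $\cfunc$ is excisive.

Suppose that $\cfunc$ is excisive, and let
$\Omega=\{\omega:\cfunc(\omega)=\{\omega\}\}$. By functoriality, $\cfunc(X)$
is admissible. By excisiveness its blocks belong to $\Omega$, so they are
$\Omega$-images via their inclusions, and every admissible partition keeps
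them. Thus $\cfunc(X)$ is the finest admissible partition, and by
\eqref{eq:min} it equals $\cfunc^\Omega(X)$.
\end{proof}

\begin{remark}\label{rem:functor}
The proof did not need the fact that every $\Omega$ defines a functor, but
this also follows from \eqref{eq:min}. A morphism $f:X\to Y$ sends
$\Omega$-images to $\Omega$-images. So the non-empty preimages of the blocks
of $\cfunc^\Omega(Y)$ form an admissible partition of $X$, which
$\cfunc^\Omega(X)$ refines.
\end{remark}

\subsection{The case of $\mgen$}
When morphisms may identify points, test spaces with two points suffice and
excisiveness is automatic. The collapsing map below is the one used in
\cite[Theorem 6.4]{CM}. For analogues on graphs, see \cite{MP} and
\cite[Theorem 4.8]{agdur}.

\begin{theorem}\label{theo:gen}
Let $\cfunc$ be any clustering functor on $\mgen$, and let $\Omega$ consist
of the two-point spaces $\omega$ with $\cfunc(\omega)=\{\omega\}$. Then
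$\cfunc=\cfunc^\Omega$. In particular, $\cfunc$ is excisive.
\end{theorem}

\begin{proof}
By functoriality $\cfunc(X)$ is admissible, so by \eqref{eq:min} it suffices
to show that it refines any admissible partition $P$. Let $A\neq X$ be a
block of $P$, and choose $a\in A$ and $b\in X\setminus A$ as close together
as possible. By this choice, the map $X\to\{a,b\}$ sending $A$ to $a$ and
$X\setminus A$ to $b$ is a morphism. Since $P$ cuts $\{a,b\}$, this space is
not in $\Omega$, so $\cfunc(\{a,b\})$ has two blocks. By functoriality no
block of $\cfunc(X)$ meets both $A$ and $X\setminus A$, as required.
\end{proof}

For $\delta\geq0$, let $\rfunc_\delta(X)$ be the \emph{single linkage}, or
\emph{Vietoris--Rips}, partition of $X$. Two points share a block of it when
they are joined by a chain whose steps have length at most $\delta$. The
pairs at distance at most $\delta$ are exactly the two-point $\Omega$-images
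for $\Omega=\{\Delta_2(t):0<t\leq\delta\}$, so this collection represents
$\rfunc_\delta$. Theorem \ref{theo:gen} therefore contains the following
statement.

\begin{corollary}[{\cite[Theorem 6.4]{CM}}]\label{coro:unique}
Let $\delta\geq0$. A clustering functor on $\mgen$ which leaves $\Delta_2(t)$
in one block exactly when $t\leq\delta$ is equal to $\rfunc_\delta$.
\end{corollary}

\section{Hierarchical Clustering}\label{sec:hier}

A \emph{hierarchical clustering functor} $\hfunc$ on $\mgen$ is a family
$(\hfunc_r)_{r\geq0}$ of clustering functors such that, for each $X$, the
partition $\hfunc_r(X)$ coarsens as $r$ grows and is constant on some
interval $[r,r+\varepsilon]$, $\varepsilon>0$, for each $r$. In the language
of \cite{CM}, this is a functor into persistent sets which commutes with the
forgetful functors to sets, as condition (I) of \cite[Theorem 7.1]{CM}
requires.

\begin{theorem}[{\cite[Theorem 7.1]{CM}}]
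There is exactly one hierarchical clustering functor $\hfunc$ on $\mgen$ such
that $\hfunc_r(\Delta_2(t))$ has one block if and only if $t\leq r$. It is
single linkage, $(\rfunc_r)_{r\geq0}$.
\end{theorem}

\begin{proof}
Uniqueness is Corollary \ref{coro:unique} applied to each $\hfunc_r$. For
existence, each $\rfunc_r$ is a functor by Remark \ref{rem:functor} and has
the stated values on two-point spaces. The partition $\rfunc_r(X)$ coarsens
as $r$ grows, and it does not change until $r$ reaches the next of the
finitely many distances in $X$.
\end{proof}

The statement in \cite{CM} assumes in addition that $\hfunc_r(X)$ consists of
singletons when $r$ is less than every non-zero distance in $X$, and its
proof passes through an ultrametric on a quotient of $X$. Neither is needed
here. The redundancy of this hypothesis was already observed in
\cite[\S6.1]{CMRS}.

\section{Discussion}\label{sec:discussion}

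The metric enters the proof of Theorem \ref{theo:main} only through
\eqref{eq:sub}, and finiteness does not enter at all. The same two paragraphs
therefore apply in any category of structured sets where subsets inherit a
structure satisfying \eqref{eq:sub}. This includes infinite metric spaces,
directed networks, and graphs with their induced subgraphs, with or without
injectivity of the morphisms. In particular, they also prove the equivalence
for graphs in \cite[Theorem 4.1]{agdur}.

\end{document}
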